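\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{\large \bf A Short Proof of the Decomposition of Reachable Sets
for Self-Contained Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Herbert, Vashishtha, Bansal and Tomlin showed that, for a disturbance-free system made of self-contained subsystems, two kinds of backward reachable set (BRS) can be recovered exactly from the subsystems: the maximal BRS of a union of subsystem targets, and the minimal BRS of an intersection. The subsystems may share states and controls. We prove both theorems at full strength by one short argument that needs no lemmas. Its only dynamical input is that the forward reachable set of the system projects onto those of the subsystems. We show that this property is also necessary if the decomposition is to hold for all subsystem targets. The same paper further asserts that the minimal backward reachable tube (BRT) is the union of the minimal BRSs whenever these are all nonempty. We show that this assertion is false, already for a Dubins Car and a square target.
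\end{abstract}

\section{Introduction}
To certify that a vehicle or robot is safe, one needs to know from which states it can avoid a dangerous region. To certify that it can do its job, one needs to know from which states it can reach a goal. Both questions are answered by backward reachable sets (BRSs) and tubes (BRTs). Hamilton-Jacobi methods compute these for nonlinear dynamics \cite{MBT}, but on a grid whose size is exponential in the dimension of the state.

One remedy is to work in subspaces. Projection methods \cite{MT,LC} apply widely and give over-approximations, while decoupled systems can be treated exactly \cite{CT}. Chen, Herbert and Tomlin \cite{CHT}, and then Chen, Herbert, Vashishtha, Bansal and Tomlin \cite{CHVBT}, found that exactness survives certain kinds of coupling, provided each subsystem is self-contained. Later work addresses the ``leaking corners'' that appear in the cases these results leave out \cite{LCT,HGCH}, and the decomposition of tasks rather than states \cite{HSH}.

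The main results of \cite{CHVBT} are its Theorems 1 and 2. Their proof uses a lemma on back-projections and two corollaries, then two implications for the first theorem and a passage to complements for the second. The shortest earlier proof we know is in \cite{CHT}. It treats only the second theorem, by the lemma, one corollary, and a chain of four equivalences.

In this paper we look forward in time instead of backward. A state is in the maximal BRS when its forward reachable set \emph{meets} the target, and in the minimal BRS when that set \emph{lies in} the target. The control then drops out after the first step, and both theorems follow together.

The ingredients are classical. Mitchell \cite{Mitchell} relates forward and backward reachability. The two conditions above define the inverse image and the core of a set-valued map \cite{AF}. Comparing a system with a reduced model through the images of its reachable sets is an idea from the theory of abstractions \cite{PLS}. We use none of these works as a black box. The rest of the paper is arranged as follows:

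\begin{itemize}
\item Sections \ref{sec:bg} and \ref{sec:form} fix the setting, which is that of \cite{CHVBT}.
\item Section \ref{sec:sc} contains the short proof and a converse. The proof depends on nothing that comes after it.
\item Section \ref{sec:dec} applies the same viewpoint to decoupled controls.
\item Section \ref{sec:tube} treats BRTs and disproves the second part of \cite[Theorem 3]{CHVBT}.
\item Section \ref{sec:dist} records what remains true under disturbances.
\end{itemize}

Statement numbers from \cite{CHVBT} refer to its arXiv version.

\section{Background}\label{sec:bg}

\subsection{System Dynamics}
Fix $t<0$ and consider
\begin{equation}\label{eq:dyn}
\dot z=f(z,u),\qquad z\in\R^n,\quad u\in\cU,
\end{equation}
on the interval $[t,0]$. The set $\cU$ is nonempty and compact, and a control $u(\cdot)$ is a measurable function with values in $\cU$. As in \cite{CHVBT}, $f$ is bounded, uniformly continuous and Lipschitz in $z$, so that an initial state $z$ at time $t$ and a control determine one trajectory $\zeta(s;z,t,u(\cdot))$. Existence and uniqueness of trajectories is all that we need from these hypotheses.

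\subsection{Backward Reachable Sets and Tubes}
Let $\cT\subseteq\R^n$ be an arbitrary target set.

\begin{defn}\textbf{Maximal and minimal BRS.}
\begin{align*}
\cR(t)&=\{z:\exists u(\cdot),\ \zeta(0;z,t,u(\cdot))\in\cT\},\\
\cA(t)&=\{z:\forall u(\cdot),\ \zeta(0;z,t,u(\cdot))\in\cT\}.
\end{align*}
\end{defn}

\begin{defn}\textbf{Maximal and minimal BRT.}
\begin{align*}
\bar\cR(t)&=\{z:\exists u(\cdot),\exists s\in[t,0],\ \zeta(s;z,t,u(\cdot))\in\cT\},\\
\bar\cA(t)&=\{z:\forall u(\cdot),\exists s\in[t,0],\ \zeta(s;z,t,u(\cdot))\in\cT\}.
\end{align*}
\end{defn}

Write $\cF(z)$ for the \emph{forward reachable set}, the set of endpoints $\zeta(0;z,t,u(\cdot))$ over all controls. The first definition then reads
\begin{equation}\label{eq:meet}
\begin{aligned}
z\in\cR(t)&\iff \cF(z)\text{ meets }\cT,\\
z\in\cA(t)&\iff \cF(z)\text{ lies in }\cT.
\end{aligned}
\end{equation}

\section{Problem Formulation}\label{sec:form}

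\subsection{Definitions}
Split the state as $z=(z_1,z_2,z_c)$, where the common part $z_c$ may be absent. For $i=1,2$, let $\pi_i(z)=(z_i,z_c)$, and let $\cX_i$ be the range of $\pi_i$. The back-projection of a subset of $\cX_i$ is its preimage under $\pi_i$.

\begin{defn}\textbf{Self-contained subsystems (SCSs).}
The system consists of SCSs if \eqref{eq:dyn} has the form
\begin{equation}\label{eq:scs}
\begin{aligned}
\dot z_1&=f_1(z_1,z_c,u),\\
\dot z_2&=f_2(z_2,z_c,u),\\
\dot z_c&=f_c(z_c,u).
\end{aligned}
\end{equation}
Subsystem $i$ has state $x_i=(z_i,z_c)$ and consists of the equations for $z_i$ and $z_c$.
\end{defn}

Each subsystem inherits the hypotheses on $f$. Given a target $\cT_i\subseteq\cX_i$, it has its own sets $\cF_i(x_i)$, $\cR_i(t)$, $\cA_i(t)$, $\bar\cR_i(t)$ and $\bar\cA_i(t)$, defined as above. Whenever $z$ is given, $x_i$ denotes $\pi_i(z)$.

\subsection{Goals of This Paper}
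We consider targets of one of the two forms
\begin{align}
\cT&=\pi_1^{-1}(\cT_1)\cup\pi_2^{-1}(\cT_2),\label{eq:un}\\
\cT&=\pi_1^{-1}(\cT_1)\cap\pi_2^{-1}(\cT_2),\label{eq:in}
\end{align}
and ask when a BRS is assembled from the subsystem BRSs by the same operation. Table \ref{tab} gives the answers.

\begin{table}[h]
\centering
\caption{When the BRS of \eqref{eq:scs} decomposes for all $\cT_1,\cT_2$}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Target}&\textbf{Union}&\textbf{Intersection}\\ \hline
Max. BRS&Always (Thm \ref{thm:un})&Iff \eqref{eq:prod} (Prop \ref{prop:prod})\\ \hline
Min. BRS&Iff \eqref{eq:prod} (Prop \ref{prop:prod})&Always (Thm \ref{thm:in})\\ \hline
\end{tabular}
\end{table}

\section{Self-Contained Subsystems}\label{sec:sc}
The following are Theorems 1 and 2 of \cite{CHVBT}.

\begin{rem}
Picture $\cF(z)$ as a solid and $\cF_1,\cF_2$ as its two shadows. Whether the solid touches a cylinder, or fits inside one, can be read from its shadow on the base of that cylinder.
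\end{rem}

\begin{thm}\label{thm:un}
For the system \eqref{eq:scs} with target \eqref{eq:un},
\begin{equation}\label{eq:thmun}
\cR(t)=\pi_1^{-1}(\cR_1(t))\cup\pi_2^{-1}(\cR_2(t)).
\end{equation}
\end{thm}

\begin{thm}\label{thm:in}
For the system \eqref{eq:scs} with target \eqref{eq:in},
\begin{equation}\label{eq:thmin}
\cA(t)=\pi_1^{-1}(\cA_1(t))\cap\pi_2^{-1}(\cA_2(t)).
\end{equation}
\end{thm}

\subsection{Proof of Theorems \ref{thm:un} and \ref{thm:in}}
By \eqref{eq:scs}, $\pi_i$ maps the trajectory from $z$ to the trajectory of subsystem $i$ from $x_i$ under the same control, so
\begin{equation}\label{eq:shadow}
\pi_i(\cF(z))=\cF_i(x_i).
\end{equation}
Hence $\cF(z)$ meets $\pi_i^{-1}(\cT_i)$ exactly when $x_i\in\cR_i(t)$, and lies in it exactly when $x_i\in\cA_i(t)$. A set meets a union if and only if it meets one of the parts, and lies in an intersection if and only if it lies in every part; by \eqref{eq:meet}, these are \eqref{eq:thmun} and \eqref{eq:thmin}. \hfill\IEEEQED

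\begin{rem}
The argument is the same for any number of subsystems. Its logical core, that ``there exists'' distributes over ``or'' and ``for all'' over ``and'', is also that of \cite{CHT,CHVBT}. The theorems are elementary, so the saving is modest. The lemma, its corollaries, the separate implications and the complements are gone. Shared states and controls need no attention, because \eqref{eq:shadow} involves one subsystem at a time.
\end{rem}

\subsection{Necessity of the Projection Identity}
The proof uses the dynamics only through \eqref{eq:shadow}. No weaker hypothesis could serve for all targets.

\begin{prop}\label{prop:conv}
Take a system on $\R^n$ and systems on $\cX_1$ and $\cX_2$, each as in Section \ref{sec:bg} and each with its own control set. Assume no relation between them, and fix $t$. The following are equivalent:
\begin{enumerate}
\item[(a)] \eqref{eq:shadow} holds for all $z$ and $i=1,2$;
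\item[(b)] \eqref{eq:un} implies \eqref{eq:thmun}, for all $\cT_1,\cT_2$;
\item[(c)] \eqref{eq:in} implies \eqref{eq:thmin}, for all $\cT_1,\cT_2$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
The proof above derives (b) and (c) from (a). Conversely, let $y\in\cX_1$. With $\cT_1=\{y\}$ and $\cT_2=\emptyset$, (b) says that $y\in\pi_1(\cF(z))$ if and only if $y\in\cF_1(x_1)$. With $\cT_1=\cX_1\setminus\{y\}$ and $\cT_2=\cX_2$, (c) says that $y\notin\pi_1(\cF(z))$ if and only if $y\notin\cF_1(x_1)$. Either gives \eqref{eq:shadow} for $i=1$, and $i=2$ is symmetric.
\end{IEEEproof}

\section{SCSs with Decoupled Control}\label{sec:dec}
The other two entries of Table \ref{tab} depend on whether the endpoints of the subsystems can be chosen independently. Say that \eqref{eq:scs} has \emph{decoupled control} if $\cU=\cU_1\times\cU_2$ and subsystem $i$ depends on $u=(u_1,u_2)$ only through $u_i$. The next statement contains Propositions 1 and 2 of \cite{CHVBT}. Conflicts between subsystem controls are studied further in \cite{LCT,HGCH}, and we claim no priority for the criterion below.

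\begin{prop}\label{prop:prod}
For the system \eqref{eq:scs} and a fixed $t$, the following are equivalent, and they hold if the control is decoupled:
\begin{enumerate}
\item[(a)] for every $z$,
\begin{equation}\label{eq:prod}
\{(\pi_1 y,\pi_2 y):y\in\cF(z)\}=\cF_1(x_1)\times\cF_2(x_2);
\end{equation}
\item[(b)] for all $\cT_1,\cT_2$, the target \eqref{eq:in} has
\[\cR(t)=\pi_1^{-1}(\cR_1(t))\cap\pi_2^{-1}(\cR_2(t));\]
\item[(c)] for all $\cT_1,\cT_2$, the target \eqref{eq:un} has
\[\cA(t)=\pi_1^{-1}(\cA_1(t))\cup\pi_2^{-1}(\cA_2(t)).\]
\end{enumerate}
\end{prop}

\subsection{Proof of Proposition \ref{prop:prod}}
By \eqref{eq:meet}, statement (b) says that the two sides of \eqref{eq:prod} meet the same products $\cT_1\times\cT_2$. Single points are products, so this is (a). The complement of a minimal BRS is the maximal BRS of the complementary target, so (c) is (b) applied to the complements of $\cT_1$ and $\cT_2$.

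In \eqref{eq:prod}, the inclusion $\subseteq$ follows from \eqref{eq:shadow}. If the control is decoupled and $u_i(\cdot)$ steers $x_i$ to $y_i$, then $(u_1(\cdot),u_2(\cdot))$ steers both at once, which gives $\supseteq$. \hfill\IEEEQED

\section{Decomposition of Reachable Tubes}\label{sec:tube}
We first collect the statements about tubes that are valid. Part (a) below is due to Mitchell \cite{Mitchell}; it is Proposition 4 and the first part of Theorem 3 in \cite{CHVBT}. Part (b) is Proposition 3 there. We put $\cR(0)=\cA(0)=\cT$.

\begin{prop}\label{prop:tube}
\begin{enumerate}
\item[(a)] For any system \eqref{eq:dyn},
\begin{equation}\label{eq:tube}
\bar\cR(t)=\bigcup_{s\in[t,0]}\cR(s),\qquad
\bar\cA(t)\supseteq\bigcup_{s\in[t,0]}\cA(s).
\end{equation}
\item[(b)] For \eqref{eq:scs} with target \eqref{eq:un},
\[\bar\cR(t)=\pi_1^{-1}(\bar\cR_1(t))\cup\pi_2^{-1}(\bar\cR_2(t)).\]
If the control is decoupled, the same holds for $\bar\cA(t)$.
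\item[(c)] For \eqref{eq:scs} with target \eqref{eq:in},
\[\bar\cA(t)\subseteq\pi_1^{-1}(\bar\cA_1(t))\cap\pi_2^{-1}(\bar\cA_2(t)).\]
\item[(d)] If no trajectory of \eqref{eq:dyn} leaves $\cT$ after entering it, then $\bar\cA(t)=\cA(t)$, and the inclusion in \eqref{eq:tube} is an equality.
\end{enumerate}
\end{prop}

Mitchell observed that the inclusion in \eqref{eq:tube} can be strict. The second part of \cite[Theorem 3]{CHVBT} asserts that it is an equality whenever $\cA(s)\neq\emptyset$ for all $s\in[t,0]$. That assertion cannot be given a simpler proof, because it is false.

\begin{thm}\label{thm:false}
Consider the Dubins Car
\[
\dot p_x=\cos\theta,\quad \dot p_y=\sin\theta,\quad \dot\theta=\omega\in[-1,1],
\]
with $\cT=\{(p_x,p_y,\theta):|p_x|,|p_y|\le\frac12\}$ and $t=-\frac12$. Then $\cA(s)\neq\emptyset$ for every $s\in[t,0]$, but
\[
\bar\cA(t)\neq\bigcup_{s\in[t,0]}\cA(s).
\]
\end{thm}

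The model, target and horizon are those of the tube example in \cite{CHVBT}. The speed and the bound on the turn rate are our choice.

\subsection{Proof of Proposition \ref{prop:tube}}
(a) By time-invariance, $z\in\cR(s)$ means that some trajectory from $z$ is in $\cT$ after a time $|s|$, and $z\in\cA(s)$ means that all of them are. Both claims follow.

(b) For $\bar\cR$, take the union of \eqref{eq:thmun} over the horizons $s\in[t,0]$ and apply (a) to the system and to each subsystem. For $\bar\cA$, note that $z\notin\bar\cA(t)$ exactly when one control keeps each subsystem out of its target throughout $[t,0]$. With decoupled control, the two components of this control can be chosen separately.

(c) When a trajectory is in $\cT$, its projections are in $\cT_1$ and $\cT_2$.

(d) A trajectory visits $\cT$ if and only if it ends there. Thus $\bar\cA(t)=\cA(t)$, which is one of the sets in the union. \hfill\IEEEQED

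\subsection{Proof of Theorem \ref{thm:false}}
Translate the positions so that the square is $[0,1]^2$, and let $\tau\in[0,\frac12]$ be the elapsed time. A car that starts at the center cannot leave the square in this time, so every $\cA(s)$ is nonempty. Put $\alpha=\frac14$ and
\[
z=(-\sin\alpha,\ \cos\alpha-1,\ \alpha).
\]

First we show that $z$ is in no $\cA(s)$. Under $\omega\equiv-1$, the position is
\[
(\sin(\tau-\alpha),\ \cos(\tau-\alpha)-1),
\]
which is in the square only for $\tau=\alpha$. Under $\omega\equiv0$, we have $p_x(\alpha)=\alpha\cos\alpha-\sin\alpha<0$. So these two trajectories are never in $\cT$ at the same time.

Next we show that $z\in\bar\cA(t)$. Take any control. Since $|\theta-\alpha|\le\tau$, we have $|\theta|\le\frac34<\frac\pi3$ and hence $\dot p_x>\frac12$. As $-\frac14<p_x(0)<0$, there is a unique $\tau^*\in(0,\frac12)$ with $p_x(\tau^*)=0$.

On $[0,\alpha]$ we have $0\le\alpha-\tau\le\theta\le\frac12$, so that $\dot p_x\le\cos(\alpha-\tau)$ and $\dot p_y\ge\sin(\alpha-\tau)$. Integration gives $p_x(\alpha)\le0$ and $p_y(\alpha)\ge0$. In particular $\tau^*\ge\alpha$.

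The function $p_x+\sin\theta$ vanishes at $\tau=0$, and its derivative is $(1+\omega)\cos\theta\ge0$ almost everywhere. Therefore
\[
\dot p_y=\sin\theta\ge-p_x\ge0\quad\text{on }[0,\tau^*].
\]
It follows that $0\le p_y(\alpha)\le p_y(\tau^*)\le p_y(0)+\frac12<1$. The car is in the square at time $\tau^*$. \hfill\IEEEQED

\begin{rem}
The failure can occur on an open set of states. Take $\dot z=u\in[1,2]$, $\cT=[0,1]\cup[10,\infty)$ and $t=-3$. Every $\cA(s)$ contains $10$. If $-3<z<-1$, then every trajectory from $z$ passes through $0$ within the horizon, so $z\in\bar\cA(t)$. After a time $\tau\le3$, the attainable states form the interval $[z+\tau,z+2\tau]\subset(-\infty,5)$. For it to lie in $\cT$ we would need both $\tau\ge-z>1$ and $\tau\le1$.
\end{rem}

\begin{rem}
The proof in \cite{CHVBT} passes from $\zeta(\hat s;z,t,\bar u(\cdot))\in\cT$ for one control $\bar u(\cdot)$ to $z\in\cA(t-\hat s)$, which is a statement about all controls. The error is in the unsafe direction: a state outside every $\cA(s)$ may still be bound to collide. A state outside the right-hand side of Proposition \ref{prop:tube}(c) does have a safe control.
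\end{rem}

\section{Handling Disturbances}\label{sec:dist}
Suppose now that the right-hand sides of \eqref{eq:scs} also depend on a disturbance $d$ in a nonempty compact set $\cD$, under the same regularity hypotheses. Let $\Gamma$ be the set of non-anticipative strategies $\gamma$, which map controls to measurable disturbances \cite{MBT}. Write $\cR^\gamma$ and $\cA^\gamma$ for the BRSs obtained when each control $u(\cdot)$ is answered by $\gamma[u](\cdot)$. The definitions of \cite{CHVBT} are
\[
\cR(t)=\bigcap_{\gamma\in\Gamma}\cR^\gamma,\qquad
\cA(t)=\bigcup_{\gamma\in\Gamma}\cA^\gamma,
\]
and likewise for the subsystems. Its versions of the two theorems with disturbances follow at once.

\begin{cor}
With disturbances, Theorem \ref{thm:un} holds with $\supseteq$ and Theorem \ref{thm:in} holds with $\subseteq$. Both are equalities if $\cD=\cD_1\times\cD_2$ and subsystem $i$ depends on $d=(d_1,d_2)$ only through $d_i$.
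\end{cor}

\begin{IEEEproof}
For fixed $\gamma$ the identity \eqref{eq:shadow} is unchanged, so \eqref{eq:thmun} holds for $\cR^\gamma$ and \eqref{eq:thmin} holds for $\cA^\gamma$. The inclusions follow because $\cR_i(t)\subseteq\cR_i^\gamma$ and $\cA_i^\gamma\subseteq\cA_i(t)$ for every $\gamma$.

In the product case, given $\gamma^1,\gamma^2\in\Gamma$, let $\gamma$ have the first component of $\gamma^1$ and the second component of $\gamma^2$. Then $\gamma\in\Gamma$, and it acts on subsystem $i$ as $\gamma^i$ does. If $x_i\notin\cR_i^{\gamma^i}$ for both $i$, then $z\notin\cR^\gamma$. If $x_i\in\cA_i^{\gamma^i}$ for both $i$, then $z\in\cA^\gamma$. These give the reverse inclusions.
\end{IEEEproof}

\section{Conclusions and Future Work}
The two BRS decomposition theorems for self-contained subsystems are consequences of one identity: the forward reachable set projects onto those of the subsystems. Either theorem, asserted for all subsystem targets, implies that identity in return.

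Minimal tubes behave differently, because different controls may meet the target at different times. Nonemptiness of the minimal BRSs does not prevent this. It would be useful to find a checkable condition for equality in \eqref{eq:tube} that, unlike Proposition \ref{prop:tube}(d), allows trajectories to pass through the target.

\begin{thebibliography}{99}
\bibitem{MBT} I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 7, pp. 947--957, 2005.
\bibitem{MT} I. M. Mitchell and C. J. Tomlin, ``Overapproximating reachable sets by Hamilton-Jacobi projections,'' \emph{J. Sci. Comput.}, vol. 19, pp. 323--346, 2003.
\bibitem{LC} A. Li and M. Chen, ``Guaranteed-safe approximate reachability via state dependency-based decomposition,'' arXiv:1909.13039.
\bibitem{CT} M. Chen and C. J. Tomlin, ``Exact and efficient Hamilton-Jacobi reachability for decoupled systems,'' arXiv:1503.05933.
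\bibitem{CHT} M. Chen, S. Herbert, and C. J. Tomlin, ``Exact and efficient Hamilton-Jacobi-based guaranteed safety analysis via system decomposition,'' arXiv:1609.05248.
\bibitem{CHVBT} M. Chen, S. L. Herbert, M. S. Vashishtha, S. Bansal, and C. J. Tomlin, ``Decomposition of reachable sets and tubes for a class of nonlinear systems,'' arXiv:1611.00122; \emph{IEEE Trans. Autom. Control}, vol. 63, no. 11, pp. 3675--3688, 2018.
\bibitem{LCT} D. Lee, M. Chen, and C. J. Tomlin, ``Removing leaking corners to reduce dimensionality in Hamilton-Jacobi reachability,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2019, pp. 9320--9326.
\bibitem{HGCH} C. He, Z. Gong, M. Chen, and S. Herbert, ``Efficient and guaranteed Hamilton-Jacobi reachability via self-contained subsystem decomposition and admissible control sets,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023.
\bibitem{HSH} D. Hirsch, W. Sharpless, and S. Herbert, ``Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability,'' arXiv:2608.27654.
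\bibitem{Mitchell} I. M. Mitchell, ``Comparing forward and backward reachability as tools for safety analysis,'' in \emph{Hybrid Systems: Computation and Control}, 2007.
\bibitem{AF} J.-P. Aubin and H. Frankowska, \emph{Set-Valued Analysis}. Birkh\"auser, 1990.
\bibitem{PLS} G. J. Pappas, G. Lafferriere, and S. Sastry, ``Hierarchically consistent control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, no. 6, 2000.
\end{thebibliography}

\end{document}
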